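# Random matrix approach for the complex solutions of primal-dual portfolio optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all solutions of the Lagrange equations of two problems with $N$ assets and a budget constraint: extremizing investment risk at given investment concentration (primal problem), and extremizing concentration at given risk (dual problem). We assume independent and identically distributed Gaussian return rates, a fixed period ratio larger than one, and fixed constraint levels above their minimal values. Each system has $2N-2$ solutions, and with probability tending to one only the two optimal portfolios are real. We determine where the others lie. A typical Lagrange multiplier has imaginary part of order $1/N$, and we obtain its limit law in closed form, jointly with the budget multiplier and hence with the risk. At heights from $N^{-1+\delta}$ to order $N^{-1/3}$ above the interior of the spectrum, the multipliers converge to a level set of a hyperbolic Gaussian analytic function. The largest imaginary part is of order $(\log N/N)^{1/3}$ and has Gumbel fluctuations.

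## 1. Introduction

An investor who follows the mean-variance model [1] must control both the risk of a portfolio and its concentration in a few assets. Shinzato used replica analysis to evaluate the extreme values of each quantity when the other is fixed [2]. Tada, Yamamoto and Shinzato recovered these values from the Lagrange multiplier method and the Marčenko–Pastur law [3]. Their analysis gives two solutions of each problem, both with a multiplier outside the spectrum of the Wishart matrix.

At finite size, however, the multiplier of such a problem satisfies an algebraic equation whose degree is twice the dimension [4]. Fyodorov and Le Doussal counted the real solutions for a Gaussian orthogonal ensemble (GOE) matrix and showed that a linear term of order one leaves only two [5]. Fyodorov and Tublin counted the real solutions of a random least-squares problem on the sphere [6]. Kent-Dobias and Kurchan counted complex stationary points of $p$-spin models on the exponential scale [7]. For rank-one non-normal perturbations of random matrices, Forrester and Ipsen related the eigenvalues to a Gaussian power series [8], and a scale $N^{-1/3}$ was found at critical coupling in [9]. Those eigenvalues form a level set of a resolvent entry, whereas Lagrange multipliers form a level set of its derivative.

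These studies leave a simple question unanswered: where are the solutions that the limiting equations of [3] no longer show? In this paper we answer it for identically distributed Gaussian return rates and a period ratio larger than one. To our knowledge, the limit laws below have not appeared before, either for the portfolio problems or for the model of [5].

Section 2 sets up the model and states the results, which are proved in Sec. 3. Section 4 checks the formulas, and Sec. 5 concludes. Three lemmas are proved in the appendices.

## 2. Model Setting

We consider $N$ assets over $p=\lfloor\alpha N\rfloor$ periods, with short selling allowed. **Throughout, $\alpha>1$, $\tau>1$ and $\kappa>1$ are fixed, and the centered return rates $x_{i\mu}$ are independent standard normal variables.** Put $J_{ij}=N^{-1}\sum_\mu x_{i\mu}x_{j\mu}$ and $e=(1,\dots,1)^{\rm T}$. A portfolio $w$ has risk per asset $\varepsilon=w^{\rm T}Jw/2N$ and concentration $q_w=w^{\rm T}w/N$.

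The Lagrange equations of both problems in [3] consist of
$$(J-\theta I)w=ke,\qquad e^{\rm T}w=N,\tag{1}$$
and one further constraint,
$$q_w=\tau\quad\text{(primal)},\qquad\qquad 2\varepsilon=\kappa(\alpha-1)\quad\text{(dual)}.\tag{2}$$
We solve them for $(w,k,\theta)\in\mathbb C^{N+2}$, with no complex conjugation in the quadratic forms. We call $\theta=\lambda+i\eta$ the multiplier, $\eta$ its height, and $k$ the budget multiplier. Equation (1) gives $2\varepsilon=k+\theta q_w$, so $(\theta,k)$ determines the value of the objective function. Non-real solutions come in conjugate pairs, and we describe those with $\theta$ in the upper half-plane $\mathbb H$.

For $\lambda$ between $\lambda_\pm=(1\pm\sqrt\alpha)^2$, let
$$\Delta(\lambda)=\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)},\qquad \rho(\lambda)=\frac{\Delta(\lambda)}{2\pi\lambda}.$$
The Marčenko–Pastur density $\rho$ is zero elsewhere. To a solution with $\eta>0$ and $\lambda_-<\lambda<\lambda_+$ we attach
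$$y=2\pi N\rho(\lambda)\eta,\qquad v=\frac{\alpha-1-\lambda-2k}{\Delta(\lambda)}.\tag{3}$$
Equation (9) below shows that $v\in\mathbb H$. Let $d\mathcal A=d^2v/(\operatorname{Im}v)^2$ be hyperbolic area, and put $\omega(v)=(1+|v|^2)/(2\operatorname{Im}v)$. This is the hyperbolic cosine of the distance from $v$ to $i$, and it maps $d\mathcal A/2\pi$ to Lebesgue measure on $[1,\infty)$. Define
$$\psi(y)=\frac{y\cosh y-\sinh y}{y^3},\qquad P(y,\omega)=y^2e^{-y\omega}\big(\omega\psi(y)-\psi'(y)\big),\qquad Q(dy,dv)=P(y,\omega(v))\,dy\,\frac{d\mathcal A}{2\pi}.\tag{4}$$

We write "w.h.p." for "with probability tending to one as $N\to\infty$". Under the assumptions above, the following theorems hold for both problems.

**Theorem 1 (typical solutions).** *Almost surely there are $2N-2$ solutions, counted with multiplicity, and w.h.p. exactly two are real. The measure $N^{-1}\sum\delta_{(\lambda,y,v)}$, summed over the solutions in (3), converges weakly in probability to the probability measure $\rho(\lambda)d\lambda\otimes Q$. In particular, the rescaled height has the limiting density*
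$$P_1(y)=\frac{3y-4+(2y^2+5y+4)e^{-2y}}{2y^3},\qquad y>0,\tag{5}$$
*and $\omega(v)$ has the limiting density $\omega\log\frac{\omega+1}{\omega-1}-2$ on $(1,\infty)$.*

The law $Q$ contains no parameter. The constraints enter at greater heights, through the function
$$\gamma(\lambda)=\frac{2\alpha}{\lambda\Delta^3}+\frac{2}{\lambda\Delta}\times\begin{cases}\tau(\tau-1)&\text{(primal)},\\ \kappa(\kappa-1)(\alpha-1)^2/\lambda^2&\text{(dual)}.\end{cases}\tag{6}$$
The logarithm of each term has a positive second derivative, and $\gamma$ diverges at $\lambda_\pm$. Hence $\gamma$ has a unique minimizer $\lambda_*$, and both $\gamma_*=\gamma(\lambda_*)$ and $\gamma_*''=\gamma''(\lambda_*)$ are positive.

Let $F$ be the centered Gaussian analytic function on $\mathbb H$ with
$$\mathbb E\,F(\zeta)\overline{F(\zeta')}=\Big(\frac{2i}{\zeta-\overline{\zeta'}}\Big)^3,\qquad \mathbb E\,F(\zeta)F(\zeta')=0.\tag{7}$$
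This is the hyperbolic Gaussian analytic function with parameter 3 [10].

**Theorem 2 (intermediate heights).** *Fix $\lambda\in(\lambda_-,\lambda_+)$ and $\delta>0$. Let $\eta_N\ge N^{-1+\delta}$ and $N\eta_N^3\to T\in[0,\infty)$. Then the points $(\theta-\lambda)/\eta_N$ converge in distribution, as a point process on $\mathbb H$, to the solutions of $F(\zeta)=\sqrt{\gamma(\lambda)T}$.*

**Theorem 3 (the highest solution).** *Let $\eta_{\max}$ be the largest height among all solutions, and put*
$$a_N=\frac13\log N-\frac56\log\Big(\frac13\log N\Big)+\log\frac{3\gamma_*^{5/6}}{\sqrt{8\pi\gamma_*''}}.$$
*For every real $s$,*
$$\mathbb P\big(\gamma_*N\eta_{\max}^3-a_N<s\big)\to\exp(-e^{-s}).\tag{8}$$
*The real part of the highest multiplier tends to $\lambda_*$ in probability.*

## 3. Lagrange multiplier method and random matrix approach

Below, $c$ and $C$ denote positive constants. Convergence of analytic functions is always locally uniform.

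### 3.1 Equation for the multiplier

Take as a basis $e/\sqrt N$ and the eigenvectors of the compression $K$ of $J$ to $e^\perp$. By rotational invariance, $K$ is an $(N-1)$-dimensional Wishart matrix. Denote its eigenvalues by $\mu_1<\dots<\mu_{N-1}$. The corner entry $J_0=e^{\rm T}Je/N$ is distributed as $\chi_p^2/N$. Given $K$, the rest of the first column is Gaussian with covariance $K/N$. Its entries are therefore $\sqrt{\mu_j/N}\,\xi_j$, where the $\xi_j$ are independent standard normal variables, independent of the $\mu_j$.

Almost surely, Eq. (1) has no solution when $\theta$ is some $\mu_j$, and exactly one otherwise. That solution satisfies
$$k=k_N(\theta)=J_0-\theta-M_N(\theta),\qquad M_N(\theta)=\frac1N\sum_j\frac{\mu_j\xi_j^2}{\mu_j-\theta},\tag{9}$$
$$q_w=-k_N'(\theta),\qquad 2\varepsilon=k_N-\theta k_N'=k_N(0)+\frac{\theta^2}{N}\sum_j\frac{\xi_j^2}{(\mu_j-\theta)^2}.\tag{10}$$
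Here $k_N(0)>0$, since it is a Schur complement of $J$. Both functions in (10) are rational of degree $2N-2$. Almost surely neither takes its prescribed value at $0$ or $\infty$, so there are $2N-2$ solutions. Their multipliers are the zeros of
$$f_N=-k_N'-t_N,\qquad t_N=\tau\ \ \text{(primal)},\qquad t_N=\frac{\kappa(\alpha-1)-k_N}{\theta}\ \ \text{(dual)}.\tag{11}$$

We use eigenvalue rigidity [11, Theorems 3.1 and 3.3] in the following form. The extreme eigenvalues tend to $\lambda_\pm$ in probability, and for every $\delta_0>0$, w.h.p.
$$\sup_x\Big|\#\{j:\mu_j\le x\}-N\int_0^x\rho\Big|\le N^{\delta_0}.\tag{12}$$
By (12) and the law of large numbers, $M_N\to M(\theta)=\int x\rho(x)(x-\theta)^{-1}dx$ off $[\lambda_-,\lambda_+]$.

Parametrize the complement of this interval in the Riemann sphere by
$$\theta=1+\alpha-\sqrt\alpha\,(r+1/r),\qquad |r|<1.$$
Then $M=\sqrt\alpha\,r$ and $k_N\to\sqrt\alpha/r-1$, and the limit of $f_N$ is
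$$f=\frac1{1-r^2}-\tau\quad\text{(primal)},\qquad f=\frac1\theta\Big[\frac{(\sqrt\alpha-r)^2}{1-r^2}-\kappa(\alpha-1)\Big]\quad\text{(dual)}.\tag{13}$$
Each constraint becomes a quadratic equation with two simple roots in $(-1,1)$. In the dual case this follows from the signs at $r=\pm1$ and $r=1/\sqrt\alpha$.

Apply Hurwitz's theorem to $f_N$ in the primal case and to $\theta f_N$ in the dual case. W.h.p. exactly two multipliers lie outside any fixed small neighborhood of $[\lambda_-,\lambda_+]$. They are real by conjugation symmetry.

Now let $\theta$ be real and within a small distance $d$ of the interval. The terms with $|\mu_j-\theta|\le2d$ show that w.h.p. both quantities in (10) exceed $cd^{-1/2}$, uniformly in $\theta$. For small $d$ this contradicts (2). Thus w.h.p. exactly two solutions are real.

At $\theta=\lambda+i0$ we have $|r|=1$. There $1/(1-r^2)$ has real part $1/2$ and modulus $\sqrt\alpha/\Delta$, while $(\sqrt\alpha-r)^2/(1-r^2)$ has real part $(\alpha-1)/2$ and modulus $\sqrt\alpha\lambda/\Delta$. In both problems, therefore,
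$$\gamma(\lambda)=\frac{2|f(\lambda+i0)|^2}{\lambda\Delta(\lambda)}.\tag{14}$$

### 3.2 Distribution of typical solutions

Let $\{x_j\}$ be the $\mathrm{Sine}_1$ process, the bulk limit of the GOE, with density $1/2\pi$. Give its points independent standard normal marks $\xi_j$. Define $\Sigma$ by $\Sigma(0)=0$ and $d\Sigma=\sum_j\xi_j^2\delta_{x_j}-dx/2\pi$. Since $\mathbb E\,\Sigma(x)^2\le C(1+|x|)$, the function
$$m(\zeta)=i+2\int\frac{\Sigma(x)\,dx}{(x-\zeta)^2}\tag{15}$$
is analytic on $\mathbb H$, and $\mathbb E|m(iR)-i|\le CR^{-1/2}$ for $R\ge1$. Integration by parts gives
$$m'(\zeta)=2\sum_j\frac{\xi_j^2}{(x_j-\zeta)^2},\qquad \operatorname{Im}m(\zeta)=2\sum_j\frac{\xi_j^2\operatorname{Im}\zeta}{|x_j-\zeta|^2}.$$
Limits of resolvent entries of this type were studied by Aizenman and Warzel [12]. The finite-size counterpart of $m$ is
$$m_N(\zeta)=\frac1{\Delta(\lambda)}\Big[\alpha-1-\lambda-2k_N\Big(\lambda+\frac{\zeta}{2\pi N\rho(\lambda)}\Big)\Big].$$

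**Lemma 1** (Appendix A). *If $\lambda$ is uniform on a compact interval $I\subset(\lambda_-,\lambda_+)$ and independent of $J$, then $m_N\to m$ in distribution.*

**Lemma 2** (Appendix B). *The point process $\Pi=\{(x,y,m(x+iy)):m'(x+iy)=0\}$ has intensity $(dx/2\pi)\,Q(dy,dv)$.*

We first integrate $Q$. The representation $\psi(y)=\frac14\int_{-1}^1(1-t^2)e^{yt}dt$ shows that $P\ge0$ and that
$$\int_0^\infty P\,dy=\frac12\int_{-1}^1\frac{1-t^2}{(\omega-t)^2}\,dt=\omega\log\frac{\omega+1}{\omega-1}-2.$$
The integral of this over $\omega\ge1$ is $\frac12\int_{-1}^1(1+t)dt=1$, so $Q$ is a probability measure. Also,
$$\int_1^\infty P\,d\omega=e^{-y}[(1+y)\psi-y\psi']=P_1(y).$$

In the variable $\zeta$, the equation $f_N=0$ reads $m_N'=t_N/(\pi N\rho\Delta)$. By Lemma 1, the right side tends to zero in both problems. Hurwitz's theorem shows that the solutions, marked by the value of $m_N$, converge in distribution to $\Pi$.

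The $\mathrm{Sine}_1$ process is mixing, because its Pfaffian kernel decays at infinity [13]. Independent marks preserve this property, and (15) commutes with translations. Thus $\Pi$ is ergodic.

Let $O$ be a relatively compact open box in the $(y,v)$ space. Let $n_L(\lambda)$ count the marked solutions with $0<\operatorname{Re}\zeta<L$ and $(\operatorname{Im}\zeta,m_N(\zeta))\in O$. The ergodic theorem and Lemma 2 give
$$\lim_{L\to\infty}\limsup_{N\to\infty}\ \mathbb E\int_I\Big(Q(O)-\frac{2\pi n_L(\lambda)}L\Big)^+d\lambda=0.\tag{16}$$

Write $\nu_N$ for the empirical measure in Theorem 1. A given solution is counted in $n_L(\lambda)$ for a set of $\lambda$ of length at most $(1+o(1))L/(2\pi N\rho)$. Its coordinates there differ from (3) by $o(1)$. For any fixed neighborhood $U$ of $I\times\overline O$, it follows that
$$\nu_N(U)\ge(1-o(1))\int_I\rho(\lambda)\frac{2\pi n_L(\lambda)}L\,d\lambda.$$
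Combine this with (16), and approximate an open set from inside by finitely many separated boxes. We find that $\nu_N(U)\ge(\rho\otimes Q)(U)-o(1)$ in probability for every open $U$. The mass of $\nu_N$ is at most one and that of $\rho\otimes Q$ is one, so weak convergence follows. This proves Theorem 1.

### 3.3 Solutions at intermediate heights

By the Komlós–Major–Tusnády theorem [14], there is a Brownian motion $B$ on an enlarged probability space such that w.h.p.
$$\max_{j<N}\Big|\sum_{l\le j}(\xi_l^2-1)-\sqrt2B(j)\Big|\le C\log N.$$
Write $B(N\int_0^x\rho)=\sqrt N\int_0^x\sqrt\rho\,dW$, where $W$ is a real white noise on $\mathbb R$. By (12) and the modulus of continuity of $B$, w.h.p.
$$\sum_{\mu_j\le x}\xi_j^2=N\int_0^x\rho+\sqrt{2N}\int_0^x\sqrt\rho\,dW+O(N^{\delta_0})$$
uniformly in $x$. Integrating by parts over $[0,\lambda_++1]$, we obtain, w.h.p. and uniformly for bounded $\theta\in\mathbb H$,
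$$M_N(\theta)=M(\theta)+\frac{G(\theta)}{\sqrt N}+O\Big(\frac{N^{\delta_0}}{N\operatorname{Im}\theta}\Big),\qquad G(\theta)=\int\frac{\sigma(x)W(dx)}{x-\theta},\quad\sigma(x)=x\sqrt{2\rho(x)}.\tag{17}$$
By Cauchy's formula we may differentiate (17), at the cost of a further factor $1/\operatorname{Im}\theta$ in the error.

We repeatedly use another consequence of Cauchy's formula:

**(G)** If a centered Gaussian analytic function has variance at most $s^2$ on a disc, then its supremum on the concentric disc of half the radius exceeds $ts$ with probability at most $Ce^{-ct^2}$.

Fix a scale $\eta$ and a point $\lambda$ in a compact subinterval of $(\lambda_-,\lambda_+)$. Let $\widetilde W$ be the standard white noise obtained from $W$ by the substitution $x\mapsto\lambda+\eta x$. A residue calculation shows that
$$F(\zeta)=\sqrt{\frac2\pi}\int\frac{\widetilde W(dx)}{(x-\zeta)^2}\tag{18}$$
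satisfies (7). We have $\pi\sigma(\lambda)^2=\lambda\Delta(\lambda)$, and $|\sigma(\lambda+t)-\sigma(\lambda)|\le C|t|$ for all $t$. For $\operatorname{Im}\zeta$ bounded below, this gives
$$\mathbb E\Big|\sqrt{\frac{2\eta^3}{\lambda\Delta}}\,G'(\lambda+\eta\zeta)-F(\zeta)\Big|^2\le C\eta^2(1+|\zeta|^2).\tag{19}$$

Take $\eta=\eta_N$ and $\delta_0<\delta/2$, and consider
$$\widetilde F(\zeta)=\sqrt{\frac{2N\eta^3}{\lambda\Delta(\lambda)}}\ f_N(\lambda+\eta\zeta).\tag{20}$$
The error in (17) contributes $O(N^{\delta_0}/\sqrt{N\eta})\to0$. The fluctuation of $t_N$ has order $(N\eta)^{-1/2}$, so it contributes a term of order $\eta$. By (14) and (19), $\widetilde F$ converges in distribution to $F$ plus a constant of modulus $\sqrt{\gamma(\lambda)T}$. The law of $F$ is unchanged by multiplication by a phase, so Hurwitz's theorem proves Theorem 2.

We also record the intensity of the limit. At height $y$, Eq. (7) shows that $F$ has variance $y^{-3}$, and that $F'-\frac{3i}{2y}F$ is independent of $F$ with variance $3/(4y^5)$. The Kac–Rice formula [15] then gives the density of solutions of $F=A$, for $A\ge0$, as
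$$\frac{3(1+3A^2y^3)}{4\pi y^2}e^{-A^2y^3}=-\frac{d}{dy}\Big(\frac{3e^{-A^2y^3}}{4\pi y}\Big).\tag{21}$$

### 3.4 Solution of maximal height

We need the probability that $F$ attains a high level, in a form that tolerates small errors.

**Lemma 3** (Appendix C). *Fix $C_1\ge2$, and put $\mathcal B=[0,L]\times[1,C_1]$ and $\mathcal B^*=[-1,L+1]\times[\frac12,C_1+1]$. There is $\beta>0$ such that the following holds for each $\beta'>0$ as $A\to\infty$, uniformly in $1\le L\le e^{\beta A^2}$. There are events $\mathcal E_-$ and $\mathcal E_+$, determined by $F$, with*
$$\mathbb P(\mathcal E_\pm)=(1+o(1))\frac{3L}{4\pi}e^{-A^2},$$
*such that every analytic $\widetilde F$ with $|\widetilde F-(F-A)|\le e^{-\beta'A^2}$ on $\mathcal B^*$ has a zero in $\mathcal B$ if $\mathcal E_-$ occurs, and has none if $\mathcal E_+$ does not occur.*

Put $T=(a_N+s)/\gamma_*$ and $\eta=(T/N)^{1/3}$. We must find the probability that no multiplier has height at least $\eta$.

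**(i) Localization.** The variances of $G$ and $G'$ are at most $C/\operatorname{Im}\theta$ and $C/(\operatorname{Im}\theta)^3$. Apply (G) on polynomially many discs and use (17). W.h.p., for all $\theta$ near $[\lambda_-,\lambda_+]$ with $\operatorname{Im}\theta\ge\eta$,
$$|f_N(\theta)-f(\theta)|\le C(\eta/\operatorname{Im}\theta)^{3/2}.$$
By (13), $|f|$ is bounded below near the interval and diverges at $\lambda_\pm$. By Sec. 3.1, the non-real multipliers approach the interval. Hence there are a constant $C_1\ge2$ and a compact interval $I\subset(\lambda_-,\lambda_+)$ such that w.h.p. every multiplier of height at least $\eta$ lies in $I\times[\eta,C_1\eta]$. We take $\lambda_*$ in the interior of $I$.

**(ii) Independent blocks.** Fix a small $\delta\le1/10$ and take $\delta_0=\delta$. Cover $I$ by consecutive blocks of length $\eta N^\delta$. Removing a margin $\eta N^{\delta/2}$ from each end of block $b$ leaves a core $[\lambda_b,\lambda_b+\eta L]$, where $L\sim N^\delta$.

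Define $F_b$ by (18) at $\lambda=\lambda_b$, but replace the noise outside block $b$ by a fresh independent noise. The $F_b$ are independent copies of $F$. Near $\mathcal B^*$, the replacement changes (18) by a Gaussian function of variance $O(N^{-3\delta/2})$.

By (14), (17), (19) and (G), w.h.p. the functions (20) satisfy
$$\widetilde F_b=F_b-e^{i\vartheta_b}A_b+O(N^{-\delta/2})\quad\text{on }\mathcal B^*\text{ for every }b.$$
Here the phases $\vartheta_b$ are deterministic, and $A_b^2=\gamma(\lambda_b)T$ lies between $c\log N$ and $C\log N$. We choose $\delta$, and then $\beta'$, small enough for Lemma 3 to apply. The probability that no core carries a multiplier of height in $[\eta,C_1\eta]$ is then
$$\prod_b\Big(1-(1+o(1))\frac{3L}{4\pi}e^{-\gamma(\lambda_b)T}\Big)+o(1).$$

**(iii) Summation.** The function $\gamma T$ varies by $o(1)$ on each block. Laplace's method and the definition of $a_N$ give
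$$\sum_b\frac{3L}{4\pi}e^{-\gamma(\lambda_b)T}\sim\frac3{4\pi\eta}\int_Ie^{-\gamma(\lambda)T}d\lambda\sim\frac{3N^{1/3}e^{-\gamma_*T}}{\sqrt{8\pi\gamma_*''}\;T^{5/6}}\to e^{-s}.$$
The summands tend to zero uniformly, so the product tends to $\exp(-e^{-s})$.

For the margins, use (18) without replacing any noise, together with the upper bound in Lemma 3. Their total contribution is $O(N^{-\delta/2})+o(1)$. This proves (8). For each $s$, the blocks at a fixed distance from $\lambda_*$ contribute $o(1)$, which proves the last assertion of Theorem 3.

## 4. Consistency checks

We report no simulations, but three analytic checks are available.

First, the primal roots of (13) are $r=\pm\sqrt{1-1/\tau}$. They give $2\varepsilon=(\sqrt{\alpha\tau}\mp\sqrt{\tau-1})^2$, the minimal and maximal risks found in [2, 3].

Second, $P_1(y)\sim3/(2y^2)$ for large $y$. By (3), this corresponds to $3/(4\pi\eta^2)$ multipliers per unit area. The same value follows from (21) with $A=0$, although (5) comes from moments of determinants and (21) from a Gaussian approximation.

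Third, for $n=2$ the exact formula (B2) below gives the density $e^{-\lambda^2/4-\eta^2/2}/(\sqrt2\pi)$. In a basis whose first vector is parallel to $b$, a direct calculation locates the critical point at $H_{22}+i|H_{12}|$, which has this density.

## 5. Conclusion and future work

For Gaussian return rates and fixed $\alpha,\tau,\kappa>1$, we have located the $2N-4$ solutions that are absent from the limiting Lagrange equations. Their real parts follow the Marčenko–Pastur law. Their heights and budget multipliers follow the explicit law $Q$, which is the same for the primal and dual problems. In particular, $k$ remains random given $\lambda$, so the risks of the primal solutions cannot be found by continuing the limiting risk function to the spectrum. The two problems become distinguishable at height $N^{-1/3}$, through $\gamma$, which also determines the highest solution.

The proofs use Gaussianity to make the weights $\xi_j$ independent of the spectrum. We expect the same laws for other light-tailed return rates, but have not proved this. The range $\alpha\le1$, unequal variances, and the local structure at $\lambda_\pm$ also remain to be studied.

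## Appendix A: Microscopic limit of the resolvent

We prove Lemma 1. Since $m_N(\zeta)=m_N(iR)+\int_{iR}^\zeta m_N'$ and $m(iR)\to i$, two facts suffice:

- (a) $m_N'\to m'$ in distribution, jointly with $\lambda$ and with a limit independent of $\lambda$.
- (b) $m_N(2\pi i\rho(\lambda)R)\to i$ in probability as $N\to\infty$ and then $R\to\infty$.

For each fixed $\lambda$, the points $x_j=2\pi N\rho(\lambda)(\mu_j-\lambda)$ converge to the $\mathrm{Sine}_1$ process [16]. By (9),
$$m_N'(\zeta)=2\sum_j\frac{(\mu_j/\lambda)\,\xi_j^2}{(x_j-\zeta)^2}+O(1/N).$$
The part of the sum with $|x_j|\le R$ converges in distribution. The remainder is controlled by the deterministic bound $\int_I\sum_{|x_j|>R}x_j^{-2}\,d\lambda\le C/R$. This proves (a). The same argument gives $\operatorname{Im}m_N\to\operatorname{Im}m$ in distribution.

It follows that, in the double limit of (b), the nonnegative function $\lambda\mapsto\operatorname{Im}M_N(\lambda+iR/N)$ tends in measure to $\Delta/2$ on $[\lambda_-,\lambda_+]$. Its integral over $\mathbb R$ is $\pi N^{-1}\sum_j\mu_j\xi_j^2$, which tends to $\pi\alpha=\int\Delta/2$. By Scheffé's argument, the imaginary part of $(M_N-M)(\cdot+iR/N)$ tends to zero in $L^1(\mathbb R)$, in probability.

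The real part is its Hilbert transform, up to sign. It therefore tends to zero in measure, by Kolmogorov's weak-type inequality. Since $m_N=i+\frac2\Delta\big(M_N-M(\lambda+i0)\big)+o(1)$, we obtain (b). This proves Lemma 1.

We also need the same limit for the GOE. Let $H$ be an $n\times n$ GOE matrix, with off-diagonal variance 1 and diagonal variance 2. Let $b$ be an independent standard normal vector, and put
$$\widehat m_n(\zeta)=n^{-1/2}\,b^{\rm T}(H-z)^{-1}b=2\sum_j\frac{\xi_j^2}{x_j-\zeta},\qquad z=\frac{\zeta}{2\sqrt n}.$$
The $x_j$ are now the eigenvalues of $2\sqrt nH$. We use the following classical facts [13]:

- The points converge to $\mathrm{Sine}_1$.
- Their mean density is even, uniformly bounded, and tends to $1/2\pi$.
- The number of points in $[0,R]$ has variance at most $C(1+R)$, and mean at least $cR$ for $1\le R\le n$.

The first two facts give (a), as above. The variance bound and integration by parts give $\mathbb E|\widehat m_n(iR)-\mathbb E\widehat m_n(iR)|\le CR^{-1/2}$, and the second fact gives $\mathbb E\widehat m_n(iR)\to i$. Hence $\widehat m_n\to m$ in distribution.

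## Appendix B: Density of critical points

We prove Lemma 2 by computing the intensity exactly for $\widehat m_n$ and passing to the limit. Conditioning on the real plane spanned by a complex solution is an idea used by Edelman for the real Ginibre ensemble [17].

**(i) Uniform integrability.** Take a disc with center $\zeta_0$ whose closed double lies in $\mathbb H$. By Jensen's formula, the number of critical points in the disc is at most $\log_2(\sup|\widehat m_n'|/|\widehat m_n'(\zeta_0)|)$, where the supremum is over the doubled disc. This supremum has bounded mean.

Let $x_*$ be the point $x_j$ nearest to zero. Conditioning on everything except its mark gives
$$\mathbb P\big(|\widehat m_n'(\zeta_0)|\le t|x_*-\zeta_0|^{-2}\big)\le C\sqrt t.$$
Chebyshev's inequality gives $\mathbb P(|x_*|>R)\le C/R$ for $R\le n$, and also $\mathbb E x_*^2\le Cn^2$. Thus $\mathbb E\log^2(2+|x_*|)\le C$, and the number of critical points has a bounded second moment. By Appendix A and Hurwitz's theorem, the intensity of $\Pi$ is the limit of the marked intensities for $\widehat m_n$.

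**(ii) An exact formula.** A point $z=\lambda+i\eta\in\mathbb H$ is critical exactly when
$$\Phi(w,z)=(H-z)w-b$$
vanishes at some $w$ in the cone $\mathcal C=\{w\in\mathbb C^n\setminus\{0\}:w^{\rm T}w=0\}$. We apply the weighted Kac–Rice formula [15, Chap. 6] to this smooth Gaussian field on $\mathcal C\times\mathbb H$. The weighted density of its zeros is the density of $\Phi$ at $0$ times the conditional mean of the weight multiplied by $|\det_{\mathbb C}D\Phi|^2$. The calculation below shows that $\Phi$ is nondegenerate.

Write $w=\sqrt s\,(e_2+ie_1)$, where $e_1,\dots,e_n$ is a real orthonormal basis. The cone has degree two, so its volume inside a ball about the origin is twice that of a hyperplane. Since $|w|^2=2s$, the volume element integrated over directions is
$$\frac{2(2\pi)^{n-1}s^{n-2}}{(n-2)!}\,ds.$$

We have $\operatorname{Im}\Phi=\sqrt s\,(He_1-\lambda e_1-\eta e_2)$. Its density at zero is $2^{-1/2}(2\pi s)^{-n/2}e^{-\lambda^2/4-\eta^2/2}$.

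Given $\operatorname{Im}\Phi=0$, we have $He_2=\eta e_1+ae_2+h$. Here $a$ is centered normal with variance 2, the vector $h$ is standard normal in $\mathbb R^{n-2}$, and the remaining block $H'$ is a GOE matrix. These three are independent. Put
$$g=a-\lambda+2i\eta,\qquad q=|h|^2,\qquad\Lambda=|g|^2+q.$$
Then $\operatorname{Re}\Phi=\sqrt s\,(2\eta e_1+(a-\lambda)e_2+h)-b$. Given $H$, its density at zero is $(2\pi)^{-n/2}e^{-s\Lambda/2}$. At a zero of $\Phi$, the mark is $\widehat m_n=b^{\rm T}w/\sqrt n=sg/\sqrt n$.

The tangent space of $\mathcal C$ has the unitary basis $w/|w|,e_3,\dots,e_n$, and $\partial_z\Phi=-w$. Expanding the determinant along this last column gives
$$|\det\nolimits_{\mathbb C}D\Phi|^2=\frac s2|\mathcal D|^2,\qquad\mathcal D=\det\begin{pmatrix}g&h^{\rm T}\\h&H'-z\end{pmatrix}=gD_{n-2}-qD_{n-3}.\tag{B1}$$
Here $D_{n-2}=\det(H'-z)$, and $D_{n-3}$ is the determinant of the compression of $H'-z$ to $h^\perp$. By rotational invariance, this pair is independent of $(a,q)$ and is distributed as a determinant and a principal minor.

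Multiplying these factors leaves $s^{n/2-1}e^{-s\Lambda/2}ds$. Hence the density of critical points in the variable $z$, weighted by a bounded continuous function $\varphi$ of the mark, is
$$\frac{2^{n/2}\Gamma(n/2)}{2\sqrt2\,\pi\,(n-2)!}\,e^{-\lambda^2/4-\eta^2/2}\ \mathbb E\Big[\frac{|\mathcal D|^2}{\Lambda^{n/2}}\,\varphi\Big(\frac{\chi_n^2\,g}{\sqrt n\,\Lambda}\Big)\Big],\tag{B2}$$
where $\chi_n^2$ is independent of the other variables.

**(iii) Moments of the determinants.** Put $Z_l=\mathbb E|D_l(z)|^2$. The generating function of Kösters [18], specialized to the GOE, is
$$\sum_{l\ge0}\frac{Z_lt^l}{l!}=(1-t)^{-5/2}(1+t)^{-1/2}\exp\Big(\frac{\lambda^2t}{1+t}+\frac{\eta^2t}{1-t}\Big).$$
Set $z=(x+iy)/(2\sqrt n)$ and $l\in\{n-2,n-3\}$, and expand the exponential. The term $\lambda^{2j}\eta^{2d}/(j!\,d!)$ is multiplied by the coefficient of $t^{l-j-d}$ in $(1-t)^{-d-5/2}(1+t)^{-j-1/2}$.

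For fixed $j$ and $d$, Darboux's method evaluates this coefficient as
$$(1+o(1))\frac{2^{-j-1/2}\,n^{d+3/2}}{\Gamma(d+5/2)}+O(n^{j-1/2}).$$
Cauchy's formula on $|t|=1-1/n$ bounds it by $Cn^{j+d+3/2}$ for all $j$ and $d$. By dominated convergence only the terms with $j=0$ survive, and
$$\frac{Z_l}{l!\,n^{3/2}}\to\frac1{\sqrt2}\sum_{d\ge0}\frac{(y/2)^{2d}}{d!\,\Gamma(d+5/2)}=\sqrt{\frac8\pi}\,\psi(y).$$
The convergence is locally uniform for complex $x$ and $y$, so derivatives converge as well.

The derivative $\partial_zD_l$ is minus the sum of the principal minors of order $l-1$. Therefore $\mathbb E\,D_l\overline{D_{l-1}}=-l^{-1}\partial_{\bar z}Z_l$. Write $a=\lambda+u/\sqrt n$, so that $g=(u+iy)/\sqrt n$. Then (B1) yields
$$\frac{\mathbb E\big[|\mathcal D|^2\mid u,q\big]}{(n-2)!\sqrt{8n/\pi}}\to(q^2+u^2+y^2)\psi(y)-2qy\,\psi'(y).$$
For $x+iy$ in a compact set, the left side is at most $C(1+u^2+q^2)$.

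**(iv) The limit.** Insert the densities of $a$ and of $q\sim\chi^2_{n-2}$ into (B2), and divide by $4n$ to pass from $z$ to $\zeta$. We have $(q/\Lambda)^{n/2}\to e^{-(u^2+y^2)/2q}$. For $n\ge8$ this factor is at most $(1+(u^2+y^2)/8q)^{-4}$, so dominated convergence applies on compact subsets of $\mathbb H$. The limiting density is
$$\frac1{8\pi^2}\int_0^\infty\!\!\int_{\mathbb R}\frac{e^{-(q^2+u^2+y^2)/2q}}{q^2}\big[(q^2+u^2+y^2)\psi-2qy\psi'\big]\,\varphi\Big(\frac{u+iy}q\Big)\,du\,dq.$$
Substitute $v=(u+iy)/q$. Then $q^2+u^2+y^2=2qy\,\omega(v)$ and $du\,dq=qy\,d\mathcal A$, and the expression becomes
$$\frac1{2\pi}\int_{\mathbb H}P(y,\omega(v))\,\varphi(v)\,\frac{d\mathcal A}{2\pi}.$$
This proves Lemma 2.

## Appendix C: High levels of the Gaussian analytic function

We prove Lemma 3. Put $\epsilon=e^{-\beta'A^2}$ and $p_0=\frac{3L}{4\pi}e^{-A^2}$. Let $\mathcal B_+$ and $\mathcal B_-$ be $\mathcal B$ enlarged and shrunk by $\sqrt\epsilon$ on every side. By (21), the expected number of solutions of $F=A$ in either box is $(1+o(1))p_0$.

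**(i) Stability.** Let $\mathcal E_0$ be the event that at least one of the following holds:

- $\sup_{\mathcal B^*}(|F'|+|F''|)>A^2$.
- Some $\zeta\in\mathcal B$ satisfies $|F(\zeta)-A|\le\epsilon$ and $|F'(\zeta)|\le\epsilon^{1/3}$.

By (G), the first has probability at most $CLe^{-cA^4}$. If only the second holds, then some point of a fixed $\epsilon$-net of $\mathcal B$ satisfies $|F-A|\le2A^2\epsilon$ and $|F'|\le2\epsilon^{1/3}$. The net has $O(L\epsilon^{-2})$ points, and the joint density of $(F,F')$ on this set is at most $Ce^{-A^2}$. Thus
$$\mathbb P(\mathcal E_0)\le CLe^{-cA^4}+CLA^4\epsilon^{2/3}e^{-A^2}=o(p_0).$$

Suppose that $\mathcal E_0$ does not occur, and that $|F(\zeta_0)-A|\le\epsilon$ at some $\zeta_0\in\mathcal B$. On the circle $|\zeta-\zeta_0|=\sqrt\epsilon$, the linear term $F'(\zeta_0)(\zeta-\zeta_0)$ has modulus at least $\epsilon^{5/6}$, which exceeds $(2+A^2)\epsilon$. By Rouché's theorem, both $F-A$ and $\widetilde F$ vanish inside the circle. The events
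$$\mathcal E_+=\{F=A\text{ somewhere in }\mathcal B_+\}\cup\mathcal E_0,\qquad\mathcal E_-=\{F=A\text{ somewhere in }\mathcal B_-\}\setminus\mathcal E_0$$
therefore have the required implications. Moreover, $\mathbb P(\mathcal E_-)\le\mathbb P(\mathcal E_+)\le(1+o(1))p_0$.

**(ii) Lower bound.** For $\zeta_0\in\mathcal B$, decompose
$$F(\zeta)=F(\zeta_0)\,Y(\zeta)+F^\perp(\zeta),\qquad Y(\zeta)=\Big(\frac{\zeta_0-\bar\zeta_0}{\zeta-\bar\zeta_0}\Big)^3.$$
The function $F^\perp$ is independent of $F(\zeta_0)$ and vanishes at $\zeta_0$. The only solution of $Y=1$ in $\mathbb H$ is the simple solution $\zeta_0$, and $Y\to0$ at infinity. Hence $|Y(\zeta)-1|\ge c_1\min(1,|\zeta-\zeta_0|)$ on $\mathcal B$, with $c_1$ depending only on $C_1$.

Call a solution $\zeta_0$ of $F=A$ regular if $\sup_{\mathcal B^*}|F^\perp|<c_1A/3$. Schwarz's lemma then gives $|F^\perp(\zeta)|\le\frac23c_1A\min(1,|\zeta-\zeta_0|)$ on $\mathcal B$. A regular solution is therefore the only solution in $\mathcal B$.

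By (G), the condition on $F^\perp$ fails with probability at most $CLe^{-c_2A^2}$. This tends to zero for $\beta=c_2/2$. By the Cauchy–Schwarz inequality, imposing the condition changes $\mathbb E[|F'(\zeta_0)|^2\mid F(\zeta_0)=A]$ by a factor $1-o(1)$, uniformly in $\zeta_0$.

The weighted Kac–Rice formula now shows that the expected number of regular solutions in $\mathcal B_-$ is $(1-o(1))p_0$. This number is zero or one, so $\mathbb P(\mathcal E_-)\ge(1-o(1))p_0$. This proves Lemma 3.
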